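# Eigenvalue confidence sets beyond Weyl's inequality for independent self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator concentration inequality gives a radius $R$ such that a sample mean lies within $R$ of its expectation with probability $1-\delta$. Weyl's inequality then passes the same radius to the eigenvalues. We show that this second step loses a logarithm. From any such radius, we construct a finite-sample confidence set that locates the eigenvalues to within $O(R/\log(1/\delta))$ on average, up to a term of order $1/n$. The observations may have any bounded distribution on self-adjoint Hilbert-Schmidt operators, and an explicit second-moment condition determines how small $\delta$ may be. In the intrinsic-dimension Bernstein inequality, this moves the logarithm of the intrinsic dimension from the numerator to the denominator. We also give a fully empirical version. Finally, we prove a matching minimax lower bound for a family of noises that runs from diagonal to GUE.

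## 1 Introduction

Covariance operators, Hessians and quantum states are usually observed through averages, and their spectra are often the object of interest. Let $X_1,\dots,X_n$ be independent self-adjoint operators with common mean $\mu$, and write
$$\bar X:=\frac1n\sum_{i=1}^nX_i,\qquad W:=\bar X-\mu .$$
For bounded observations with variance $\Sigma=\mathbb E(X_i-\mu)^2$, the error $\|W\|$ is at most of order $\sqrt{\|\Sigma\|\log(2r)/n}$ for large $n$. Here $r=\operatorname{tr}(\Sigma)/\|\Sigma\|$ is the intrinsic dimension. Martinez-Taboada and Ramdas [1] made this radius observable, and derived eigenvalue confidence intervals from it through Weyl's inequality.

A better operator-norm inequality can only take this approach as far as the true size of $\|W\|$. We ask whether the eigenvalues can be known more accurately than the operator. Gains of this kind have been found in particular models, by methods that use the form of the distribution. We show that they follow from the operator-norm radius and second moments alone.

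Our contributions are as follows:

- We convert any operator-norm radius $R$ at level $\delta$ into a confidence set for the spectrum with resolution of order $R/\log(1/\delta)+\|\mu\|/n$ (Theorem 4.3). No positivity, commutativity or invariance is assumed, and the dimension may be infinite.
- When $\delta$ can be taken to be a power of $1/r$, the Bernstein radius gives resolution $\sqrt{\|\Sigma\|/(n\log r)}$ to first order (Corollary 4.4). If noncommutativity makes $\|W\|$ smaller, the resolution improves with it. A fully empirical version does this automatically (Theorem 5.1).
- For every combination of diagonal Gaussian noise and GUE noise in dimension $d$, we show that the minimax Wasserstein error has order $\mathbb E\|W\|/\log d$ (Theorem 4.5).

## 2 Related work

**Operator-valued concentration inequalities.** Intrinsic-dimension bounds appear in [2, 3], and their empirical versions in [1]. The parameter $v$ below is the one that Bandeira, Boedihardjo and van Handel [4] use to detect noncommutativity. Inequalities of this kind are the input to our main theorem.

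**Spectrum estimation.** The closest antecedent is Kong and Valiant [5]. They estimate covariance spectra by the method of moments, for linear images of vectors with independent coordinates. Koltchinskii [6] treats Gaussian covariance operators, and Khetan and Oh [7] treat sampled matrix entries. Logarithmic gains for quantum states, and lower bounds, appear in [8–11]. Deconvolution of matrix Gaussian noise is studied in [12].

**Commutative problems.** Gains of a square root of a logarithm are known for sorted probability vectors [13, 14], populations of binomial parameters [15], and Gaussian deconvolution [16].

**Techniques.** Our moment estimators are the cycle statistics discussed in [5, 17], and we use Hoeffding's decomposition [18]. Removing bias by adding imaginary noise is classical for Gaussian data [19]. Theorem 4.1(a) is a distribution-free variance bound in that spirit. The lower bound uses moment-matching priors [20] on Chebyshev nodes, as in [5]. Its diagonal half is standard, while its GUE half needs a different argument.

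## 3 Background

### 3.1 Operator theory

We work on a separable complex Hilbert space; real spaces are complexified. We write $\|A\|$ for the operator norm, $\|A\|_p$ for Schatten norms, $\mathrm i=\sqrt{-1}$, and $(n)_p=n(n-1)\cdots(n-p+1)$. The letter $C$ denotes a universal constant that may change from line to line.

A *spectrum* is a square-summable sequence $q=(q_j)_{j\in\mathbb Z\setminus\{0\}}$ with $q_1\ge q_2\ge\dots\ge0$ and $q_{-1}\le q_{-2}\le\dots\le0$. The eigenvalues of a self-adjoint Hilbert-Schmidt operator $A$, padded with zeros, form a spectrum $\lambda(A)$. Define
$$\operatorname{err}_j(q,q'):=\max_{|J|=j}\frac1j\sum_{l\in J}|q_l-q'_l|,\qquad D_h(q):=\sum_l\min\{1,q_l^2/h^2\}.$$
Thus $\operatorname{err}_j$ averages the $j$ largest errors, and $D_h$ counts the eigenvalues visible at scale $h$. Weyl's inequality reads $\operatorname{err}_1(\lambda(A),\lambda(A'))\le\|A-A'\|$.

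For spectra of $d\times d$ matrices we have $D_h\le d$. The Wasserstein distance between their spectral distributions is
$$\mathsf W_1(q,q')=\frac1d\sum_l|q_l-q'_l|\le2\operatorname{err}_d(q,q').$$

### 3.2 Setting and operator-norm inequalities

**Assumption 3.1.** The operators $X_1,\dots,X_n$, $n\ge2$, are independent, self-adjoint and Hilbert-Schmidt, with common mean $\mu$. For positive numbers $a,\tau,v$, all $i$, and all self-adjoint Hilbert-Schmidt $A$,
$$\|\mu\|\le a,\qquad \mathbb E\|X_i-\mu\|_2^2\le\tau,\qquad \operatorname{Var}\operatorname{tr}(AX_i)\le v^2\|A\|_2^2 .$$

We put $Y_i=X_i-\mu$ and $\lambda=\lambda(\mu)$. As in [1, 2], we use the centered trace moment generating function
$$M(\theta):=\mathbb E\operatorname{tr}[\cosh(\theta W)-I]=\sum_{j\ge1}\frac{\theta^{2j}}{(2j)!}\mathbb E\|W\|_{2j}^{2j}.$$

We will use two known inequalities. First, suppose that $\|X_i\|\le c$ and that the $X_i$ have common variance $\Sigma$. By [2], with probability at least $1-\delta$,
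$$\|W\|\le\sqrt{\frac{2\|\Sigma\|}{n}\log\frac{2r}\delta}+\frac{2c}{3n}\log\frac{2r}\delta. \tag{1}$$

Second, let $\xi_i$ be i.i.d., centered and self-adjoint, with $\|\xi_i\|\le b$ and $\sup_{\|x\|=1}\mathbb E\langle x,\xi_ix\rangle^2\le s^2$. Put $Z=\|n^{-1}\sum_i\xi_i\|$. Talagrand's inequality, in the forms of Bousquet and of Klein and Rio [21, 22], implies for each choice of sign that
$$\mathbb P\Big(\pm(Z-\mathbb EZ)>\tfrac12\mathbb EZ+s\sqrt{2L/n}+3bL/n\Big)\le e^{-L}. \tag{2}$$

## 4 Oracle confidence sets

Assumption 3.1 holds throughout this section. All proofs are deferred to Appendix A.

### 4.1 A master theorem

For a polynomial $P(x)=\sum_{p=2}^nc_px^p$ with complex coefficients, define
$$U[P]:=\sum_{p=2}^n\frac{c_p}{(n)_p}\sum_{i_1,\dots,i_p\text{ distinct}}\operatorname{tr}(X_{i_1}\cdots X_{i_p}).$$
This is an unbiased estimator of $\operatorname{tr}P(\mu)$. We apply it to $P_t(x):=\sum_{p=2}^n(\mathrm itx)^p/p!$, which probes the spectrum at frequency $t$.

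**Theorem 4.1.** *(a) Let $\zeta_1,\dots,\zeta_n$ be independent, uniform on the unit circle, and independent of the data. Then*
$$\mathbb E\big|U[P]-\operatorname{tr}P(\mu)\big|^2\le\frac{v^2}n\,\mathbb E\Big\|P'\Big(\mu+\frac en\sum_i\zeta_iY_i\Big)\Big\|_2^2 .$$
*(b) If $h\ge6a/n$ and $|t|\le1/h$, then*
$$\mathbb E\big|U[P_t]-\operatorname{tr}P_t(\mu)\big|^2\le\frac{11v^2t^2}{n}\big[D_h(\lambda)+M(50/h)\big].$$

Part (b) explains the logarithmic gain. If $\|W\|$ is of size $R$, then the variance at frequency $t$ grows only like $e^{CR|t|}$. A polynomially small prefactor therefore leaves room for frequencies that exceed $1/R$ by a logarithm.

### 4.2 Inverting the master theorem

Given $h\ge6a/n$, $\bar M>0$ and $\delta\in(0,1)$, let $\mathcal C_0$ be the set of spectra $q$ such that $\sup_l|q_l|\le a$ and
$$\int_{-1/h}^{1/h}\Big|U[P_t]-\sum_lP_t(q_l)\Big|^2\frac{dt}{t^2}\le\frac{22v^2}{\delta nh}\big[D_h(q)+\bar M\big]. \tag{3}$$

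**Theorem 4.2.** *(i) If $\bar M\ge M(50/h)$, then $\mathbb P(\lambda\in\mathcal C_0)\ge1-\delta$.*

*(ii) Let $q,q'\in\mathcal C_0$, $k\ge\max\{1,D_h(q)\}$ and $\eta\in[2^{-n/2},1]$. Suppose that*
$$\frac{v^2}{\delta nh^2}\Big(1+\frac{\bar M}k\Big)\le\eta^2\max\Big\{1,\frac{kh}a\Big\}. \tag{4}$$
*Then $\operatorname{err}_j(q,q')\le Ch\log(ek/j)$ for all integers $j\in[\eta k,k]$.*

### 4.3 From an operator-norm radius to the spectrum

**Theorem 4.3 (Main theorem).** *Suppose that $\|X_i\|\le c$ almost surely. Let $\delta\le e^{-4}$ and $R\ge c/n$ satisfy $\mathbb P(\|W\|>R)\le\delta$. Set*
$$h:=\frac{1200R}{\log(1/\delta)}+\frac{6a}n,\qquad \bar M:=\frac{\tau}{nR^2\sqrt\delta},\qquad \mathcal C:=\{q\in\mathcal C_0:\operatorname{err}_1(q,\lambda(\bar X))\le R\}.$$

*(i) We have $\mathbb P(\lambda\in\mathcal C)\ge1-2\delta$.*

*(ii) Let $q,q'\in\mathcal C$, and let $k\ge\max\{1,D_h(q),\tau/(nR^2)\}$ satisfy*
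$$\frac{nR^2}{v^2}\max\Big\{1,\frac{kR}a\Big\}\ge\frac1{\delta^2}. \tag{5}$$
*Then*
$$\operatorname{err}_j(q,q')\le Ch\log\frac{ek}j\qquad\text{for all }1\le j\le k. \tag{6}$$

Taking $q=\lambda$ gives a rate for any estimator $q'$ chosen from $\mathcal C$. Taking $q$ to be the estimator and $q'=\lambda$ gives an observable error bound. By (6), the errors have an exponential tail at scale $h$, and the $k$ largest have average $O(h)$.

Under a common variance, with $\tau=\operatorname{tr}(\Sigma)$ and $R^2\ge\|\Sigma\|/n$, we have $\tau/(nR^2)\le r$. The lower bound on $k$ then involves only intrinsic quantities, and $k=d$ always meets it in dimension $d$.

Condition (5) determines how small $\delta$ may be. Its first factor is then at least $\|\Sigma\|/v^2$, the noncommutativity ratio of [4]. Its second factor is the number of eigenvalues per window of width $R$. It suffices that either be large.

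Some such condition is needed. If $X_i=\mu+g_iI$ with scalar noise $g_i$, the whole spectrum suffers a common shift. If the noise is diagonal and the eigenvalues are far apart, each eigenvalue is a separate scalar mean. In both cases nothing can improve on the usual rate.

**Corollary 4.4 (Bernstein form).** *Suppose that $\|X_i\|\le c$, $a\le c$, and that the $X_i$ have common variance $\Sigma$. Take $\tau=\operatorname{tr}(\Sigma)$, take $\delta=r^{-\gamma}\le e^{-4}$ for some $\gamma>0$, and let $R$ be the right-hand side of (1). Then*
$$h\le C_\gamma\Big(\sqrt{\frac{\|\Sigma\|}{n\log r}}+\frac cn\Big).$$
*Moreover, (6) holds whenever $k\ge\max\{r,D_h(q)\}$ and*
$$\frac{\|\Sigma\|}{v^2}\max\Big\{1,\frac ka\sqrt{\frac{\|\Sigma\|}n}\Big\}\ge r^{2\gamma}.$$

This follows by substituting (1) into Theorem 4.3. For comparison, the Hoffman–Wielandt inequality bounds the expected $\operatorname{err}_{\lceil r\rceil}$ of the sample eigenvalues by $\sqrt{\|\Sigma\|/n}$. When $k\asymp r$, the corollary improves on that bound too.

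### 4.4 Sharpness

Let $G_i$ be $d\times d$ GUE matrices with $\mathbb EG_i^2=I$. Let $\Lambda_i$ be diagonal matrices with standard Gaussian entries, everything being independent. For known $\alpha,\beta\ge0$, not both zero, consider
$$X_i=\mu+\sqrt n\,(\alpha G_i+\beta\Lambda_i),\qquad R:=\alpha+\beta\sqrt{\log d}\asymp\mathbb E\|W\|.$$

**Theorem 4.5 (Sharpness).** *There are universal constants $C,d_0$ such that, for $d\ge d_0$ and $n\ge\log d$,*
$$\frac1C\,\frac R{\log d}\le\inf_{\hat q}\sup_{\|\mu\|\le R}\mathbb E\,\mathsf W_1(\hat q,\lambda(\mu))\le C\,\frac R{\log d}.$$
*The infimum is over all estimators. The upper bound is attained by selecting from $\mathcal C_0$.*

The rate is $\beta/\sqrt{\log d}$ for diagonal noise and $\alpha/\log d$ for GUE noise. At $\mu=0$, the sample eigenvalues have error of order $\alpha+\beta$.

## 5 Empirical confidence sets

We now assume only the two envelopes used in [1]. Suppose that $X_1,\dots,X_{3n}$ are i.i.d., with $\|X_i\|\le c$ and $\operatorname{tr}(X_i^2)\le B$. Fix $\delta\le e^{-4}$ and $L=\log(1/\delta)$.

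For $i\le n$, put $\Delta_i=X_{n+i}-X_{2n+i}$. Let $\bar\Delta$ be the average of the $\Delta_i$, and let $\Gamma=(\operatorname{tr}\Delta_i\Delta_j)_{i,j}$. Let $\bar X'$ be the average of $X_{n+1},\dots,X_{2n}$. Define
$$\hat\tau=\frac{\operatorname{tr}\Gamma+4BL}n,\qquad \hat v^2=\frac{\|\Gamma\|+4BL}n,\qquad \hat\sigma^2=\frac{\|\sum_i\Delta_i^2\|+4c^2L}n,$$
$$\hat R=3\|\bar\Delta\|+8\min\{\hat v,\hat\sigma\}\sqrt{L/n}+24cL/n,\qquad \hat a=\min\{c,\|\bar X'\|+\hat R\}.$$

**Theorem 5.1.** *Construct $\hat h$ and $\hat{\mathcal C}$ from $X_1,\dots,X_n$ as in Theorem 4.3, using $\hat a,\hat\tau,\hat v,\hat R$. Then $\mathbb P(\lambda\in\hat{\mathcal C})\ge1-7\delta$, and Theorem 4.3(ii) holds with the empirical parameters. With probability at least $1-\delta$,*
$$\hat h\le C\Big(\frac{\mathbb E\|W\|}L+\frac{\min\{\hat v,\hat\sigma\}}{\sqrt{nL}}+\frac cn\Big).$$

The first term contains the actual expected error, so the procedure benefits from noncommutativity without knowing that it is present. By the strong law, $\hat\tau,\hat v^2,\hat\sigma^2$ converge to twice their population counterparts.

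## 6 Applications

In each example $d$ is large, $k=d$, and $\hat q\in\mathcal C$ has at most $d$ nonzero entries. The conclusions hold with probability at least $1-2\delta$.

**Covariance matrices.** Let $X_i=x_ix_i^\top$ be i.i.d., with $\|\mu\|\le1$ and $\|x_i\|^2\le Kd$. Suppose that the one-dimensional marginals of $x_i$ are $K$-sub-Gaussian, and that $\operatorname{Var}(x_i^\top Ax_i)\le d^{1-\gamma}\|A\|_2^2$. The radius $R=C_K(\sqrt{d/n}+d/n)$ fails with probability at most $2e^{-d}$ [23]. Condition (5) holds with $\delta=d^{-\gamma/2}$, so
$$\mathsf W_1(\hat q,\lambda)\le C_{K,\gamma}\frac{\sqrt{d/n}+d/n}{\log d}.$$
For $n\asymp d$ this is $O(1/\log d)$. In that regime, optimizing [5, Theorem 2] gives $O(\log\log d/\log d)$ and requires independent coordinates.

**Quantum states.** Measure $n\ge d$ copies of a state $\mu$ separately with the uniform measurement, obtaining unit vectors $u_i$. Then $X_i=(d+1)u_iu_i^*-I$ has mean $\mu$. One may take $v^2=3$ [24] and $R=C\sqrt{d/n}$ [25], with $\delta=d^{-1/2}$. Hence $O(d^3/(\varepsilon\log d)^2)$ nonadaptive measurements give the spectrum to within $\varepsilon\le1$ in $\ell_1$. Specialized two-stage methods [8, 10] do better for constant $\varepsilon$.

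**Populations of parameters.** Let $X_i$ be diagonal with independent Bernoulli entries. Take $a=v=1$, $R=C_\gamma\sqrt{(\log d)/n}$ and $\delta=d^{-\gamma}$. For $n\le d^{2-4\gamma}$, the error is $O_\gamma(1/\sqrt{n\log d}+1/n)$. This is the rate obtained in [15], where both terms are shown to be necessary.

## 7 Conclusion

Under condition (5), any operator-norm radius can be divided by $\log(1/\delta)$ for all but a small fraction of the eigenvalues. The resulting confidence set can be built from the data alone.

We have not optimized the constants, and we do not claim an efficient algorithm. Optimality is proved for the average error in the family of Theorem 4.5. It is not proved for every noise distribution, nor for every $j$ in (6). Extending the results to martingale dependence is also open.

## A Proofs

### A.1 Proof of Theorem 4.1

**Part (a).** Put $A(z)=\mu+\sum_iz_iY_i$. For $S\subset[n]$, let $H_S$ and $K_S$ be the coefficients of $\prod_{i\in S}z_i$ in $\operatorname{tr}P(A(z))$ and in $P'(A(z))$, respectively. Both are multilinear in $(Y_i)_{i\in S}$ and involve no other observation.

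Substitute $X_i=\mu+Y_i$ in $U[P]$. Consider a word of length $p$ that contains each $Y_i$, $i\in S$, once, and $\mu$ elsewhere. It arises from $(n-|S|)_{p-|S|}$ index tuples. Hence
$$U[P]=\sum_S\frac{H_S}{(n)_{|S|}}.$$
The $H_S$ are orthogonal in $L^2$, and $H_\emptyset=\operatorname{tr}P(\mu)$.

For $i\notin S$, differentiating in $z_i$ gives $H_{S\cup\{i\}}=\operatorname{tr}(Y_iK_S)$. Condition on $K_S$ and split it into its self-adjoint and skew-adjoint parts. This gives $\mathbb E|H_{S\cup\{i\}}|^2\le v^2\mathbb E\|K_S\|_2^2$.

Next, $(n-1)_j\ge(n/e)^j$ for $j\le n-1$. Indeed, this holds at $j=n-1$ because $n!\ge e(n/e)^n$, and $(n-1)_j^{1/j}$ decreases in $j$. Since $(n)_{j+1}=n(n-1)_j$, and there are at most $n$ choices of $i$,
$$\mathbb E|U[P]-\operatorname{tr}P(\mu)|^2\le\frac{v^2}n\sum_S\Big(\frac en\Big)^{2|S|}\mathbb E\|K_S\|_2^2 .$$
The operators $(e/n)^{|S|}K_S$ are among the Fourier coefficients of $\zeta\mapsto P'(A(e\zeta/n))$. Bessel's inequality finishes the proof of (a).

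**Part (b).** Put $Z=\frac en\sum_i\zeta_iY_i$. Fix $\zeta$, and let $S(\phi)=\{i:\operatorname{Re}(\zeta_ie^{-\mathrm i\phi})>0\}$. Then
$$Z=\frac e2\int_0^{2\pi}e^{\mathrm i\phi}\,\mathbb E\big[W\mid Y_i,\ i\in S(\phi)\big]\,d\phi .$$
The inequalities of Minkowski and Jensen give
$$\mathbb E\|Z\|_{2j}^{2j}\le(\pi e)^{2j}\,\mathbb E\|W\|_{2j}^{2j}. \tag{7}$$

Write $P_t'(\mu+Z)=\mathrm it\sum_{j\ge0}T_j$, where $T_j$ is the part of $\sum_{p=1}^{n-1}(\mathrm it)^p(\mu+Z)^p/p!$ that has degree $j$ in $Z$.

For real $|y|\le n/3$ we have $|y|^n/n!\le|y|/n$. Taylor's theorem then gives
$$\Big|\sum_{p=1}^{n-1}\frac{(\mathrm iy)^p}{p!}\Big|\le|e^{\mathrm iy}-1|+\frac{|y|}n\le3\min\{1,|y|\}.$$
Thus $\|T_0\|_2^2\le9D_h(\lambda)$.

Now let $j\ge1$. By the Dyson expansion, the degree-$j$ part of $e^{\mathrm it(\mu+Z)}$ is $(\mathrm it)^j$ times the integral of $e^{\mathrm its_0\mu}Ze^{\mathrm its_1\mu}\cdots Ze^{\mathrm its_j\mu}$ over a simplex of volume $1/j!$. The exponentials are unitary. Hölder's inequality therefore bounds its Hilbert-Schmidt norm by $y_j:=|t|^j\|Z\|_{2j}^j/j!$.

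To obtain $T_j$, we remove the powers $p\ge n$. Their degree-$j$ parts have total norm at most
$$y_j\sum_{l\ge(n-j)_+}\frac{(a|t|)^l}{l!}\le y_j2^{j-n}e^{2a|t|}\le2^jy_j .$$
So $\|T_j\|_2\le\frac32\,2^jy_j$. By Cauchy–Schwarz and $\binom{2j}j\le4^j/2$,
$$\Big(\sum_{j\ge1}\|T_j\|_2\Big)^2\le\sum_{j\ge1}2^j\|T_j\|_2^2\le\frac98\sum_{j\ge1}\frac{(32t^2)^j}{(2j)!}\|Z\|_{2j}^{2j}.$$
By (7) and $\sqrt{32}\,\pi e<50$, the expectation is at most $\frac98M(50/h)$. Finally, $(3\sqrt D+\sqrt{9M/8})^2\le11(D+M)$ for all $D,M\ge0$. Part (a) now gives (b). ∎

### A.2 Proof of Theorem 4.2

Part (i) follows by integrating Theorem 4.1(b) and applying Markov's inequality.

For (ii), note that every error is at most $a\le nh/6$. We may therefore assume that $h\le a$ and that $n$ exceeds a universal constant. Define
$$F_q(t):=\sum_l(e^{\mathrm itq_l}-1-\mathrm itq_l),\qquad \Xi:=\int_{-1/h}^{1/h}|F_q(t)-F_{q'}(t)|^2\frac{dt}{t^2}. \tag{8}$$

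Let $|x|\le a$ and $|t|\le1/h$. Since $e/n\le h/(2a)$,
$$|e^{\mathrm itx}-1-\mathrm itx-P_t(x)|\le\Big(\frac{e|tx|}n\Big)^{n+1}\le2^{-n}|t|h\frac{x^2}{a^2}\le2^{-n}|t|h\min\Big\{1,\frac{x^2}{h^2}\Big\}.$$
Put $K=k+D_h(q')$. Combine this bound with (3) for $q$ and for $q'$. Using $K+\bar M\le K(1+\bar M/k)$ and (4), we get
$$\Xi\le C\eta^2hK\max\{1,kh/a\}+C4^{-n}hK^2. \tag{9}$$

We next show that $K\le Ck$. With $\operatorname{sinc}y=(\sin y)/y$,
$$-\frac h2\int_{-1/h}^{1/h}F_q(t)\,dt=\sum_l\big(1-\operatorname{sinc}(q_l/h)\big)\asymp D_h(q),$$
and likewise for $q'$. Cauchy–Schwarz gives $D_h(q')\le CD_h(q)+C\sqrt{\Xi/h}$. Since $\max\{1,kh/a\}\le k$, (9) yields
$$K\le Ck+C\sqrt{kK}+C2^{-n}K .$$
For large $n$ this forces $K\le Ck$.

Also $4^{-n}\le\eta^22^{-n}\le\eta^2h/a$. So (9) becomes $\Xi\le C\eta^2hk\max\{1,kh/a\}$, and consequently
$$\min\{\Xi,\sqrt{a\Xi}\}\le C\eta hk\le Chj .$$
Apply Lemma B.1 with $m=\max\{2,\lceil\log_4(k/j)\rceil\}$. It gives $j\operatorname{err}_j(q,q')\le9mhj+Chj$, as required. ∎

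### A.3 Proof of Theorem 4.3

Let $L=\log(1/\delta)$. Since $50/h\le L/(24R)$, Lemma B.2 gives
$$M(50/h)\le\frac{\tau}{nR^2}\,\frac{L^2}{576}\,e^{L/4}\le\bar M .$$
Part (i) follows from Theorem 4.2(i) and Weyl's inequality.

For (ii), we have $1+\bar M/k\le2\delta^{-1/2}$ and $\max\{1,kh/a\}\ge L^{-1}\max\{1,kR/a\}$. By (5), the left-hand side of (4), divided by $\max\{1,kh/a\}$, is at most
$$\frac{2L^3\delta^{1/2}}{1200^2}\le\delta^{1/4}.$$
Thus (4) holds with $\eta=\max\{\delta^{1/8},2^{-n/2}\}$. This proves (6) for $j\ge\eta k$.

If $j<\delta^{1/8}k$, then $\operatorname{err}_j(q,q')\le2R\le hL/600\le h\log(k/j)$. If $j<2^{-n/2}k$, then $\operatorname{err}_j(q,q')\le a\le nh/6\le h\log(k/j)$. ∎

### A.4 Proof of Theorem 4.5

Here $W$ has the law of $\alpha G_1+\beta\Lambda_1$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in the other parameters.

**Upper bound.** Take $a=R$ and $v^2/n=\alpha^2/d+\beta^2\le R^2/\log d$. Gaussian concentration and $\mathbb E\|W\|\le CR$ give, for $\theta>0$,
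$$M(\theta)\le d\exp\big(C\theta R+\theta^2R^2/(2\log d)\big).$$
Choose $h=C_1R/\log d$, with $C_1\ge6$ so large that $M(50/h)\le\bar M:=d^{11/10}$. Then $h\ge6a/n$.

Take $k=d$, $\delta=d^{-1/10}$ and $\eta=1$. Condition (4) follows from $2d^{1/5}\log d\le d/\log d$. Select from $\mathcal C_0$ a spectrum with at most $d$ nonzero entries, or output zero if there is none. By Theorem 4.2, the risk is at most $Ch+2R\delta\le CR/\log d$.

**Lower bound: reduction to testing.** The residuals $X_i-\bar X$ are independent of $\bar X$, and their law does not depend on $\mu$. It therefore suffices to consider estimators based on $\bar X$.

Let $\ell=4\lceil\log d\rceil$. For $b>0$ and $\omega\in[0,\pi]$, define
$$x_i(\omega)=b\cos\frac{\omega+2\pi i}\ell,\qquad i=1,\dots,\ell .$$
For $p<\ell$, the sum $\sum_ix_i(\omega)^p$ does not depend on $\omega$, because $\cos^p$ is a trigonometric polynomial of degree $p$.

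Let $f$ be the distance to the set $\{x_i(0)\}_i$. It is 1-Lipschitz, satisfies $f(0)=0$, and is at most $\pi b/\ell$ on $[-b,b]$. At least half of the points $x_i(\pi)$ lie in $[-b/\sqrt2,b/\sqrt2]$, and at those points $f\ge b/\ell$. Hence $\sum_if(x_i(\pi))\ge b/2$.

We will construct priors indexed by $\omega\in\{0,\pi\}$ with three properties:

1. Under both priors, $\|\mu\|\le R$ with probability $1-o(1)$.
2. With probability $1-o(1)$, the quantity $d^{-1}\operatorname{tr}f(\mu)$ is at most $b/(20\ell)$ when $\omega=0$, and at least $3b/(20\ell)$ when $\omega=\pi$.
3. The two laws of $\bar X$ are $o(1)$ apart in total variation.

Given an estimator with maximal risk $\rho$, test between the priors by comparing $d^{-1}\sum_lf(\hat q_l)$ with $b/(10\ell)$. By Markov's inequality, each error probability is at most $20\ell\rho/b+o(1)$. Their sum is at least $1-o(1)$, so $\rho\ge(1-o(1))b/(40\ell)$.

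It remains to achieve both $b=c_0\beta\sqrt\ell$ and $b=c_0\alpha$, for a small universal $c_0$. In each case we may discard the other noise component, because adding independent noise cannot increase total variation.

**Lower bound: diagonal noise.** Let $b=c_0\beta\sqrt\ell$. Take $\mu$ diagonal, with i.i.d. entries drawn uniformly from the list $x_1(\omega),\dots,x_\ell(\omega)$. Property 1 is immediate, and property 2 follows from Chebyshev's inequality.

Relative to $N(0,\beta^2)$, the likelihood ratios of $N(x,\beta^2)$ and $N(y,\beta^2)$ have inner product $e^{xy/\beta^2}$. The two priors share all moments of order below $\ell$. So, in one coordinate, the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{p\ge\ell}\frac{(b/\beta)^{2p}}{p!}\le4\sum_{p\ge\ell}(ec_0^2)^p\le d^{-4}.$$
The total variation distance is thus at most $d^{-2}$ per coordinate. This gives property 3.

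**Lower bound: GUE noise.** Let $b=c_0\alpha$, $g=\lfloor d/(2\ell)\rfloor$ and $N=d-(g-1)\ell\ge d/2$. Let $u_1,\dots,u_\ell$ be independent centered circular complex Gaussian vectors in $\mathbb C^N$ with covariance $I/N$. Write $\Gamma$ for their Gram matrix, and put
$$T_\omega=\sum_{i=1}^\ell x_i(\omega)u_iu_i^*,\qquad A_\omega=\Gamma^{1/2}\operatorname{diag}(x(\omega))\,\Gamma^{1/2}.$$
The matrix $T_\omega$ is unitarily invariant and has the same eigenvalues as $A_\omega\oplus0$. Our prior is
$$\mu=V\big(A^{(1)}\oplus\dots\oplus A^{(g)}\oplus0\big)V^*,$$
where the $A^{(s)}$ are independent copies of $A_\omega$, and $V$ is an independent Haar unitary.

Apply the scalar Bernstein inequality to the entries of the $g$ Gram matrices. With probability $1-o(1)$, all of them satisfy $\|\Gamma-I\|\le d^{-1/3}$. Every $A^{(s)}$ is then within $3bd^{-1/3}=o(b/\ell)$ of $\operatorname{diag}(x(\omega))$. Since $gb/(2d)=(1-o(1))b/(4\ell)$, properties 1 and 2 follow.

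For property 3, we switch the $g$ blocks from $\omega=0$ to $\omega=\pi$ one at a time. In one step, condition on the other $g-1$ blocks and on the corresponding columns of $V$. On the $N$-dimensional orthogonal complement of these columns, $\mu$ has the law of $T_\omega$. The part of $\mu+\alpha G_1$ outside this corner is independent of the corner, and its law does not depend on the block being switched.

It therefore suffices to compare the densities $p_\omega$ of $T_\omega+\varsigma\mathsf G$. Here $\varsigma=\alpha/\sqrt d$, and $\mathsf G$ is standard Gaussian on the $N\times N$ Hermitian matrices with the trace inner product.

For Hermitian $\xi$, put $z=\mathrm i\xi/N$. Diagonalizing $\xi$ gives
$$\chi_\omega(\xi):=\mathbb Ee^{\mathrm i\operatorname{tr}\xi T_\omega}=\prod_i\det(I-x_iz)^{-1},\qquad \mathbb E\big[u_iu_i^*e^{\mathrm i\operatorname{tr}\xi T_\omega}\big]=\frac{\chi_\omega(\xi)}N(I-x_iz)^{-1}.$$
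Write $\dot x_i=\partial_\omega x_i$. We have $\sum_i\dot x_ix_i^{p-1}=0$ for $1\le p<\ell$, so the first $\ell-1$ terms of the geometric series cancel:
$$\partial_\omega\chi_\omega=\chi_\omega\sum_i\dot x_i\operatorname{tr}\big[z(I-x_iz)^{-1}\big]=\chi_\omega\sum_i\dot x_ix_i^{\ell-1}\operatorname{tr}\big[z^\ell(I-x_iz)^{-1}\big].$$
Define $Q_u(A)=u^*(A/N)^\ell u$, a homogeneous polynomial of degree $\ell$ in $A$. The last two displays give
$$\partial_\omega\chi_\omega(\xi)=N\sum_i\dot x_ix_i^{\ell-1}\,\mathbb E\big[Q_{u_i}(\mathrm i\xi)\,e^{\mathrm i\operatorname{tr}\xi T_\omega}\big].$$
Let $\phi$ be the density of $\varsigma\mathsf G$. By Fourier inversion,
$$\partial_\omega p_\omega=N\sum_i\dot x_ix_i^{\ell-1}\,\mathbb E\big[(Q_{u_i}(-\nabla)\phi)(\,\cdot-T_\omega)\big]. \tag{10}$$

Expand $Q_u=\sum_{|\nu|=\ell}c_\nu y^\nu$ in orthonormal coordinates. Cauchy–Schwarz and the orthogonality of Hermite polynomials give
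$$\|Q_u(-\nabla)\phi\|_{L^1}^2\le\varsigma^{-2\ell}\sum_\nu|c_\nu|^2\nu!=\varsigma^{-2\ell}\,\mathbb E|Q_u(\mathsf Z)|^2 .$$
Here $\mathsf Z=(\mathsf G+\mathrm i\mathsf G')/\sqrt2$, with $\mathsf G'$ an independent copy of $\mathsf G$.

Now $|Q_u(\mathsf Z)|\le\|u\|^2(\|\mathsf Z\|/N)^\ell$. Since $\ell\le N$, the standard bound for Gaussian matrices gives $\mathbb E\|\mathsf Z\|^{2\ell}\le(CN)^\ell$. Also $\sum_i|\dot x_i|\le b$ and $\mathbb E\|u_i\|^2=1$. For small $c_0$, (10) therefore yields
$$\|\partial_\omega p_\omega\|_{L^1}\le N\Big(\frac{Cb}{\varsigma\sqrt N}\Big)^\ell\le d\,(Cc_0)^\ell\le d^{-3}.$$
Integrating over $\omega$ and summing over the $g\le d$ steps proves property 3. ∎

### A.5 Proof of Theorem 5.1

For i.i.d. $Z_i\in[0,b]$, Chernoff's lower-tail bound gives $\mathbb EZ_1\le2\bar Z+2bL/n$ with probability at least $1-\delta$. We apply this to
$$\tfrac12\|\Delta_i\|_2^2,\qquad \tfrac12(\operatorname{tr}A\Delta_i)^2,\qquad \tfrac12\|\Delta_ix\|^2 .$$
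Here $A$ maximizes $\operatorname{Var}\operatorname{tr}(AX_1)$ over self-adjoint operators with $\|A\|_2=1$, and $x$ is a top unit eigenvector of $\Sigma$. Outside an event of probability $3\delta$, the values $\hat\tau$ and $\hat v$ are valid in Assumption 3.1, and $\hat\sigma^2\ge\|\Sigma\|$. On this event,
$$s^2:=\sup_{\|y\|=1}\operatorname{Var}\langle y,X_1y\rangle\le\min\{\hat v^2,\hat\sigma^2\}.$$

By (2), the deterministic radius $R_0=\frac32\mathbb E\|W\|+s\sqrt{2L/n}+6cL/n$ satisfies $\mathbb P(\|W\|>R_0)\le\delta$. By Jensen's inequality and the lower tail in (2), with probability at least $1-\delta$,
$$\mathbb E\|W\|\le\mathbb E\|\bar\Delta\|\le2\|\bar\Delta\|+4s\sqrt{L/n}+12cL/n .$$
On these events $\hat R\ge R_0$. Outside one more event of probability $\delta$, we have $\|\bar X'-\mu\|\le R_0$, and then $\hat a\ge\|\mu\|$.

All the parameters are therefore valid with probability at least $1-5\delta$. They are independent of $X_1,\dots,X_n$. Applying Theorem 4.3(i) conditionally gives coverage at least $1-7\delta$. Theorem 4.3(ii) is deterministic, so it applies unchanged.

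The bound on $\hat h$ follows from the upper tail in (2) for $\|\bar\Delta\|$, together with $\mathbb E\|\bar\Delta\|\le2\mathbb E\|W\|$ and $\hat a\le c$. ∎

## B Auxiliary results

**Lemma B.1.** *Let $q,q'$ be spectra with entries in $[-a,a]$, and define $\Xi$ by (8). For every integer $m\ge2$,*
$$\sum_l\big(|q_l-q'_l|-9mh\big)_+\le C4^{-m}h\big[D_h(q)+D_h(q')\big]+C\min\{\Xi,\sqrt{a\Xi}\}.$$

*Proof.* By scaling, take $h=1$. By exchanging the spectra and reflecting them, it suffices to bound $\sum_{l\ge1}(q_l-q_l'-9m)_+$.

Put $w=4m$. For $l\ge1$, let $I_l=(\max\{q_l',1\}+w,\ q_l-w)$, which may be empty. The sum above is at most $S:=\sum_{l\ge1}|I_l|<\infty$. Let $E=\bigcup_lI_l\subset(w+1,a)$, so that $|E|\le\min\{S,a\}$. Define $G(x)=|E\cap(-\infty,x]|$.

Suppose that $x\in I_{l_0}$. By monotonicity, every $l$ with $q_l'+w>x$ satisfies $1\le l<l_0$, and hence $q_l-w>x$. So, for almost every $x\in E$,
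$$\#\{l:q_l-w>x\}-\#\{l:q_l'+w>x\}=\#\{l:x\in I_l\}.$$
Integrating over $E$ gives
$$S=\sum_l\big[G(q_l-w)-G(q'_l+w)\big]. \tag{11}$$

We now approximate $G$ using only frequencies in $[-1,1]$. Let $\kappa$ be the probability density proportional to $\operatorname{sinc}^{2m}(y/(2m))$. Its Fourier transform is supported in $[-1,1]$, and its normalizing constant is at least 1. Thus $\kappa(y)\le\min\{1,(2m/|y|)^{2m}\}$ and $|\kappa'(y)|\le(2m/|y|)^{2m-1}$. Consequently,
$$\int_{|y|\ge w}\big[(|y|-w)\kappa+\kappa+|\kappa'|\big]\,dy\le C4^{-m}.$$

Let $H=G*\kappa$. Since $G$ is nondecreasing and 1-Lipschitz,
$$G(x-w)-C4^{-m}\le H(x)\le G(x+w)+C4^{-m}.$$
For $|x|\le1$ we have $G(x\pm w)=0$, and $|H|$, $|H'|$, $|H''|$ are all at most $C4^{-m}$. Define
$$\tilde H(x)=H(x)-H(0)-H'(0)\int_0^x\operatorname{sinc}^2(y/2)\,dy .$$
Then $\tilde H(0)=\tilde H'(0)=0$, and for all $x$,
$$G(x-w)-C4^{-m}\min\{1,x^2\}\le\tilde H(x)\le G(x+w)+C4^{-m}\min\{1,x^2\}. \tag{12}$$

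Since $H'=1_E*\kappa$, both $\|H'\|_{L^2}$ and $|H'(0)|$ are at most $|E|^{1/2}$. We can therefore write $\tilde H'(x)=\int_{-1}^1e^{\mathrm itx}\psi(t)\,dt$, with $\|\psi\|_{L^2}\le C|E|^{1/2}$ and $\int\psi=0$. It follows that
$$\sum_l\big[\tilde H(q_l)-\tilde H(q_l')\big]=\int_{-1}^1\psi(t)\,\frac{F_q(t)-F_{q'}(t)}{\mathrm it}\,dt\le C\sqrt{|E|\,\Xi}.$$
Together with (11) and (12), this gives
$$S\le C4^{-m}[D_1(q)+D_1(q')]+C\sqrt{\min\{S,a\}\,\Xi}.$$
Solving for $S$ proves the lemma. ∎

**Lemma B.2.** *Under the assumptions of Theorem 4.3, for $0\le\theta\le\log(1/\delta)/(24R)$,*
$$M(\theta)\le\frac{\theta^2\tau}n\,e^{6R\theta}.$$

*Proof.* We first bound $\mathbb Ee^{\theta\|W\|}$ by the classical stopping argument of Kahane and Hoffmann-Jørgensen. Let $\tilde W=n^{-1}\sum_i(X_i-X_i')$, where $(X_i')$ is an independent copy of the sample. Then $\mathbb P(\|\tilde W\|>2R)\le2\delta$.

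Lévy's inequality applies to any ordering of these symmetric summands. So, from any starting index, the partial sums move farther than $2R$ with probability at most $4\delta$. Stop and restart each time they do.

Every summand has norm at most $2c/n\le2R$, so each completed stage moves the sum by at most $4R$. The probability of completing at least $j$ stages is at most $(4\delta)^j$. Since $4\delta e^{4R\theta}\le1/2$, Jensen's inequality gives
$$\mathbb Ee^{\theta\|W\|}\le\mathbb Ee^{\theta\|\tilde W\|}\le\sum_{j\ge0}(4\delta)^je^{4R\theta(j+1)}\le2e^{4R\theta}.$$

Let $W^{(i)}=W-Y_i/n$, which is independent of $Y_i$. By Jensen's inequality, $\mathbb Ee^{\theta\|W^{(i)}\|}\le2e^{4R\theta}$ as well. Using $\cosh x-1\le\frac12x\sinh x$ and $\mathbb EY_i=0$,
$$M(\theta)\le\frac\theta{2n}\sum_i\mathbb E\operatorname{tr}\big[Y_i\big(\sinh\theta W-\sinh\theta W^{(i)}\big)\big].$$
The power series of $\sinh$, together with $\|Y_i\|/n\le2R$, gives
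$$\|\sinh\theta W-\sinh\theta W^{(i)}\|_2\le\frac\theta n\|Y_i\|_2\,e^{\theta\|W^{(i)}\|+2R\theta}.$$
Cauchy–Schwarz for the trace and independence finish the proof. ∎
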